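# A SHORT PROOF THAT TWO-WAY ERROR-FEEDBACK MATCHES SGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of *Compressing gradients in distributed SGD by exploiting their temporal correlation* (the SignXOR paper). The theorem says that two-way compression with error-feedback preserves the leading term of the SGD convergence bound, including its constant. The existing proof relies on solving two nested recursions for the compression errors. We instead measure each whole trajectory in one mean-square norm. A delay cannot increase this norm, so the worker recursion is replaced by one quadratic inequality and the master recursion by one linear inequality. The argument improves the compression term from order $\delta^{-4}$ to $\delta^{-3}$. It thereby establishes the constant printed in the theorem, which is smaller than the one supplied by the lemma cited for it. A two-line calculation also shows that SignXOR is a $\delta$-compressor exactly when its distortion parameter is below $1/4$.

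## 1 INTRODUCTION

Workers and their master can save communication by compressing the gradients they exchange. With error-feedback, each node remembers what its compressor discarded and adds it to the next message. The dist-EF-SGD algorithm of Zheng et al. (2019) does this in both directions. Their bound has the order of the SGD bound but a larger leading constant. Theorem 2 of the SignXOR paper, its main theorem, removes that gap.

The difficulty is that two feedback loops act in series: the master compresses vectors that already contain the workers' errors. The SignXOR paper handles this by importing a descent inequality and an error bound from Zheng et al. It then sets a free parameter to $T^s$, expands a binomial series, and balances exponents to find $s$.

Our contribution is a proof that needs neither imported result. It solves no error recursion and sums no geometric series. Its tools are the quadratic upper bound for smooth functions, the triangle and Cauchy–Schwarz inequalities, and one use of $2ab\le a^2+b^2$. It keeps the original algorithm, assumptions and step size, and gives a stronger bound with an explicit remainder for every $T\ge1$. We also shorten and sharpen the companion result that SignXOR is a $\delta$-compressor.

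**Notation:** We write $\|x\|$ for the Euclidean norm of $x\in\mathbb R^d$, $\|x\|_1$ for its $\ell_1$-norm, and $x[j]$ for its entries. The sign function and the product $\odot$ act entrywise. As in the SignXOR paper, zero is assigned a sign, so $\mathrm{sgn}$ takes the values $\pm1$. Sums over $i$ run over the workers $1,\dots,n$.

## 2 RELATED WORK

Analyses of error-feedback follow an error-corrected iterate that takes uncompressed steps (Stich et al., 2018; Karimireddy et al., 2019), an idea related to the perturbed iterates of Mania et al. (2017). Two-way schemes were analysed by Zheng et al. (2019) and Tang et al. (2019). We use the same error-corrected iterate as Zheng et al.

It remains to bound the distance between the corrected and the actual iterates. Tang et al. (2019) assume a bound on the compression error, as do Adikari & Draper (2021) for one-way compression. For $\delta$-compressors such a bound must be proved. The standard two-way argument, written out in detail by Phuong & Phong (2021), applies Young's inequality with a tuned parameter to the squared worker error and unrolls the resulting recursion. It then inserts the answer into a recursion for the master and repeats both steps. For constant step size, the mean-square error in units of the step size is bounded by
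$$\frac{8(1-\delta)G^2}{\delta^2}\Big(1+\frac{16}{\delta^2}\Big)$$
(Zheng et al., 2019, Lemma 2). The SignXOR paper uses this bound with $1$ in place of $16$. Its proof therefore supports a larger constant than its theorem states. We prove the theorem as stated.

Our argument borrows two further ideas. The first is to bound a feedback loop through norms of entire signals. This is the small-gain method of control theory (Zames, 1966), used in distributed optimization by Nedić et al. (2017). The second is to treat gradient and noise separately inside the error, which Stich & Karimireddy (2019) do for a single feedback loop. Among recent works, Bai et al. (2026, Appendix F.6) also use unsquared norms and the factor $\sqrt{1-\delta}$ for two-way error-feedback, in recursions for first moments in a minimax problem. Berg Thomsen et al. (2026) give tight analyses for compression of the uplink only.

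## 3 ALGORITHM: DIST-EF-SGD AND SIGNXOR

**Generalized dist-EF-SGD:** Let $C(x)=decode(encode(x,y),y)$, where the side information $y$ is the master's previous decoded broadcast. The step size $\eta$ is constant. We write $u_k^i=e_k^i/\eta$ and $u_k=e_k/\eta$ for the rescaled errors of worker $i$ and of the master, with $u_0^i=u_0=0$. Given stochastic gradients $g_k^i$ at $w_k$, Algorithm 1 of the SignXOR paper reads
$$
\begin{aligned}
\hat g_k^i&=g_k^i+u_k^i, & u_{k+1}^i&=\hat g_k^i-C(\hat g_k^i),\\
\hat g_k&=\frac1n\sum_i C(\hat g_k^i)+u_k,\qquad & u_{k+1}&=\hat g_k-C(\hat g_k),\\
w_{k+1}&=w_k-\eta\,C(\hat g_k).
\end{aligned}\tag{1}
$$
Each node calls $C$ once per iteration. Repeated occurrences in (1) denote the same output.

**SignXOR compression:** Fix $\alpha\in[0,1]$. Where $x[j]$ and $y[j]$ differ in sign, set $b[j]=0$. Elsewhere set $b[j]=1$ with probability $1-\alpha$, and $b[j]=0$ otherwise. The decoded vector is
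$$C_\alpha^y(x)=a\,\mathrm{sgn}(y)\odot(2b-1),\qquad a=\|x\|_1/d .$$

## 4 THEORETICAL GUARANTEES

We number the two theorems as in the SignXOR paper. A possibly random map $C$ is a *$\delta$-compressor*, for $\delta\in(0,1]$, if $\mathbb E\|C(x)-x\|^2\le(1-\delta)\|x\|^2$ for every input $x$ and all side information $y$.

**SignXOR as a $\delta$-compressor:** The original result requires $\alpha<\frac14(1-\sqrt{1-1/d})^2$, which is about $1/(16d^2)$ for large $d$. The exact threshold does not depend on $d$.

**Theorem 1.** *If $\alpha<1/4$, SignXOR is a $\delta$-compressor with $\delta=(1-4\alpha)/d$, and no larger $\delta$ works. If $\alpha\ge1/4$, it is not a $\delta$-compressor for any $\delta>0$.*

The proof is in Appendix A.1.

**Convergence of dist-EF-SGD:** Let $F:\mathbb R^d\to\mathbb R$ satisfy $F\ge F_*$ and have an $L$-Lipschitz gradient. Put $\Delta=F(w_0)-F_*$. Let $C$ be any $\delta$-compressor, using fresh randomness at each call. Let $\mathcal F_k$ be the history before iteration $k$. We assume that the gradients and their noises $\xi_k^i=g_k^i-\nabla F(w_k)$ satisfy
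$$
\mathbb E[\xi_k^i\mid\mathcal F_k]=0,\qquad
\mathbb E\langle\xi_k^i,\xi_k^j\rangle=0\ \ (i\ne j),\qquad
\mathbb E\|\xi_k^i\|^2\le\sigma^2,\qquad
\mathbb E\|g_k^i\|^2\le G^2. \tag{2}
$$
These are the original assumptions. The first two spell out the usual convention that workers draw fresh, independent samples. The original proof also uses this convention to obtain the term $\sigma^2/n$.

**Theorem 2.** *Let $T\ge1$, $\eta=\frac1{L\sqrt T}\big(1-\frac1{2T^{1/4}}\big)$ and $B=4G\sqrt{(1-\delta)/\delta^3}$. The iterates of (1) satisfy*
$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla F(w_k)\|^2\le
\frac{2L\Delta+\sigma^2/n}{2\sqrt T-1}+\frac{2L\Delta+B^2}{2T^{3/4}-T^{1/4}}+\frac RT, \tag{3}
$$
*where $R=6L\Delta+16M/\delta^2$ and $M=8L\Delta+\sigma^2/n+B^2+16G^2/\delta^2$. In particular,*
$$
\mathbb E\Big[\min_{0\le k<T}\|\nabla F(w_k)\|^2\Big]<
\frac{2L\Delta+\sigma^2/n}{2\sqrt T-1}
+\frac{2L\Delta+\frac{8(1-\delta)G^2}{\delta^2}\big(1+\frac1{\delta^2}\big)}{2T^{3/4}-T^{1/4}}
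+\mathcal O\Big(\frac1T\Big). \tag{4}
$$

Inequality (4) is the statement in the SignXOR paper, and its first term is the bound for uncompressed SGD. The complete proof is in Appendix A.2. By Theorem 1, both bounds apply to SignXOR whenever $\alpha<1/4$.

## 5 CONCLUSIONS AND FUTURE WORK

The descent argument needs the compression error only in mean square over the whole run. Estimating that quantity directly removes both error recursions. It also lets us compare the error with the mean-square gradient, which is small, and this is the source of the better dependence on $\delta$.

The SignXOR experiments succeed with $\alpha=0.6$ and $\alpha=0.7$. By Theorem 1, explaining these results will require more than the worst-case $\delta$-compressor property.

## REFERENCES

*Compressing gradients in distributed SGD by exploiting their temporal correlation.* Manuscript, cited here as the SignXOR paper.

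T. B. Adikari and S. C. Draper. Compressing gradients by exploiting temporal correlation in momentum-SGD. *IEEE J. Sel. Areas Inf. Theory*, 2(3), 2021. arXiv:2108.07827.

H. Bai, J. Sun, S. Yang, B. Xue and L. Zhang. Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.

D. Berg Thomsen, A. Taylor and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019. arXiv:1901.09847.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27(4), 2017.

A. Nedić, A. Olshevsky and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27(4), 2017.

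T. T. Phuong and L. T. Phong. Communication-efficient distributed SGD with error-feedback, revisited. *Int. J. Comput. Intell. Syst.*, 14(1), 2021. arXiv:2003.04706.

S. U. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

H. Tang et al. DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. *ICML*, 2019. arXiv:1905.05957.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 11(2), 1966.

S. Zheng, Z. Huang and J. T. Kwok. Communication-efficient distributed blockwise momentum SGD with error-feedback. *NeurIPS*, 2019. arXiv:1905.10936.

# A APPENDIX

## A.1 PROOF OF THEOREM 1

We expand the square, as Karimireddy et al. (2019) do for Scaled-sign, the case $\alpha=0$.

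*Proof.* Write $C_\alpha^y(x)[j]=a\,\varepsilon_j\,\mathrm{sgn}(x[j])$ with $\varepsilon_j=\pm1$. If $x[j]$ and $y[j]$ differ in sign then $\varepsilon_j=1$. Otherwise $\mathbb E\varepsilon_j=1-2\alpha$. Hence
$$
\mathbb E\|C_\alpha^y(x)-x\|^2=\|x\|^2+a^2d-2a\sum_j|x[j]|\,\mathbb E\varepsilon_j
\le\|x\|^2-\frac{1-4\alpha}{d}\|x\|_1^2,
$$
with equality when $y=x$. For $\alpha<1/4$, the inequality $\|x\|_1\ge\|x\|$ gives the stated $\delta$. For every $\alpha$, the choice $x=y=(1,0,\dots,0)$ forces $\delta\le(1-4\alpha)/d$. $\square$

## A.2 PROOF OF THEOREM 2

*Proof.* A vector symbol without its time index denotes the whole sequence for $0\le k<T$. For such sequences define
$$\langle s,s'\rangle_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\langle s_k,s'_k\rangle,\qquad \|s\|_T^2=\langle s,s\rangle_T .$$
All vectors in (1) are square-integrable by induction on $k$, so the norms below are finite. Put
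$$\rho=\sqrt{1-\delta},\qquad X=\|\nabla F(w)\|_T,\qquad g=\frac1n\sum_i g^i,\qquad v=u+\frac1n\sum_i u^i .$$
The left side of (3) is $X^2$, and $X\le G$ by (2).

We use two observations. First, by unbiasedness,
$$\langle s,g^i\rangle_T=\langle s,\nabla F(w)\rangle_T\quad\text{whenever each $s_k$ is $\mathcal F_k$-measurable.} \tag{5}$$
Second, $u^i$ is the sequence $\hat g^i-C(\hat g^i)$ delayed by one step, with a zero in front. The same holds at the master. Therefore
$$\|u^i\|_T\le\|\hat g^i-C(\hat g^i)\|_T\le\rho\|\hat g^i\|_T,\qquad \|u\|_T\le\rho\|\hat g\|_T. \tag{6}$$

**The error.** Let $P=\max_i\|\hat g^i\|_T$ and $Q=\|\hat g\|_T$. Expand $\|g^i+u^i\|_T^2$ for a maximizing $i$. By (5), (6) and Cauchy–Schwarz,
$$P^2=\|g^i\|_T^2+2\langle u^i,\nabla F(w)\rangle_T+\|u^i\|_T^2\le G^2+2XP+(1-\delta)P^2 .$$
Thus $\delta P^2\le G^2+2XP$, and the quadratic formula gives $P\le G/\sqrt\delta+2X/\delta$.

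By (6), $\|C(\hat g^i)\|_T\le(1+\rho)P$. The triangle inequality in the definition of $\hat g$ then gives
$$Q\le(1+\rho)P+\rho Q,\qquad\text{that is,}\qquad(1-\rho)(P+Q)\le2P .$$
Since $1-\rho\ge\delta/2$, we obtain
$$\|v\|_T\le\rho(P+Q)\le\frac{4\rho P}{\delta}\le B+\frac{8X}{\delta^2}. \tag{7}$$

**The descent.** Adding the master's error update in (1) to the average of the workers' updates gives $v_{k+1}=v_k+g_k-C(\hat g_k)$. So $z_k=w_k-\eta v_k$ satisfies $z_0=w_0$ and $z_{k+1}=z_k-\eta g_k$. By smoothness,
$$F(z_{k+1})\le F(z_k)-\eta\langle\nabla F(z_k),g_k\rangle+\frac{L\eta^2}2\|g_k\|^2 .$$
Sum over $k$ and take expectations. Since $F(z_T)\ge F_*$, and $\|g\|_T^2\le X^2+\sigma^2/n$ by (2),
$$\langle\nabla F(z),g\rangle_T\le\frac{\Delta}{\eta T}+\frac{L\eta}2\Big(X^2+\frac{\sigma^2}n\Big).$$
By (5), the left side equals $\langle\nabla F(z),\nabla F(w)\rangle_T$. This is at least $X^2-L\eta X\|v\|_T$, because $\|\nabla F(z)-\nabla F(w)\|_T\le L\eta\|v\|_T$. Multiplying by $2/(L\eta)$ and inserting (7) gives
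$$\Big(\frac2{L\eta}-1\Big)X^2\le\frac{2\Delta}{L\eta^2T}+\frac{\sigma^2}n+2BX+\frac{16X^2}{\delta^2}. \tag{8}$$

**The step size.** Write $\tau=T^{1/4}\ge1$ and $c=1-\frac1{2\tau}\ge\frac12$, so that $L\eta=c/\tau^2$. Then $2/(L\eta)\ge2\tau^2+\tau$, while $2BX\le\tau X^2+B^2/\tau$. The terms $\tau X^2$ cancel in (8), leaving
$$(2\tau^2-1)X^2\le\frac{2L\Delta}{c^2}+\frac{\sigma^2}n+\frac{B^2}\tau+\frac{16X^2}{\delta^2}. \tag{9}$$
As $X\le G$, the right side is at most $M$. As $2\tau^2-1\ge\tau^2$, it follows that $X^2\le M/\tau^2$. Use this in the last term of (9), and in the first term use
$$\frac1{c^2}=1+\frac1\tau+\frac{3\tau-1}{\tau(2\tau-1)^2}\le1+\frac1\tau+\frac3{\tau^2}.$$
The result is
$$(2\tau^2-1)X^2\le2L\Delta+\frac{\sigma^2}n+\frac{2L\Delta+B^2}\tau+\frac R{\tau^2}.$$
Dividing by $2\tau^2-1\ge\tau^2$ proves (3).

Finally, a minimum is at most an average, and
$$B^2=\frac{8(1-\delta)G^2}{\delta^2}\cdot\frac2\delta\le\frac{8(1-\delta)G^2}{\delta^2}\Big(1+\frac1{\delta^2}\Big).$$
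So (4) holds, with strict inequality, when its $\mathcal O(1/T)$ term is taken to be $(R+1)/T$. $\square$
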